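# The Optimal Sample Complexity of Learning-to-Defer for Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-to-Defer (L2D) has a well-developed consistency theory for classification, regression and their combination. Its sample complexity is less well understood: existing bounds suggest that accurate agents make deferral easier to learn, but do not determine by how much. We determine the rate. From $n$ examples, a class of deferral policies with best risk $\mathcal E^*$ can be learned, with probability $1-\delta$, to excess risk $O(\sqrt{\mathcal E^*v/n}+v/n)$. Here $v=V+\log(1/\delta)$ and $V$ is a combinatorial dimension of the class. No other logarithm appears, and the constant does not depend on the number of experts or classes. A matching lower bound holds for every class, both for two-stage deferral with arbitrary costs and for joint training with costs that are unimodal in a real output. The upper bound also covers any number of additive tasks, quasi-convex costs in fixed dimension, and detection under intersection over union. This rate was recently obtained for binary classification, where exactly one answer is correct. Our proof allows many correct answers. It builds short lists of policies, one of which nearly dominates the best policy example by example, and selects among them by a one-sided form of chaining.

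## 1. Introduction

An L2D system decides, for each query, whether a model or one of several experts should answer (Madras et al., 2018; Mozannar & Sontag, 2020). Such systems are built for settings in which errors must be rare, and they are trained on expert answers, which are expensive. The central statistical question is therefore how many examples are needed when a good allocation has small cost.

Montreuil et al. (2025) formulated L2D for problems in which one agent supplies both a class and a regression value. They proved a learning bound for the combined classifier, regressor and rejector, and observed that it improves with the accuracy of the experts. However, that bound has one complexity term per expert and never decays faster than $n^{-1/2}$. Relative deviation inequalities give better rates, but carry a logarithm that empirical risk minimization cannot avoid (Hanneke et al., 2024). Even in binary classification, this logarithm was fully removed only recently (Mathiasen et al., 2026).

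The known ways of removing it rely on the correct answer being unique. If two of three classifiers are right, their majority is right. If three rejectors select three different experts and two of these experts are right, a vote reveals nothing. The difficulty grows when one candidate defers and the others predict different real values. We overcome it and prove

$$\mathcal E(\hat\pi)-\mathcal E^*\ \lesssim\ \sqrt{\frac{\mathcal E^*\,(V+\log(1/\delta))}{n}}+\frac{V+\log(1/\delta)}{n}.$$

The paper makes three contributions.

(i) **Novelty**: We introduce dominating lists and one-sided chaining. The size of a dominating list depends only on the relative accuracy required, however small $\mathcal E^*$ is.

(ii) **Theoretical Foundation**: We prove the bound above (Theorem 4.8) and a matching lower bound for every class (Theorem 4.9). Two-stage deferral with arbitrary costs is the same problem as multiclass classification with example-dependent costs. The sample complexity of that problem is thus determined up to universal constants at every level of $\mathcal E^*$.

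(iii) **Applications**: We show that the upper bound covers single-object detection under intersection over union, where the tasks are coupled, and health-record prediction, where they are additive.

## 2. Related Work

Deferral descends from classification with a reject option (Chow, 1970; Cortes et al., 2016). Our results connect it with the theory of optimal PAC learning.

**Learning-to-Defer.** In the one-stage setting, the model and the rejector are trained together. Mozannar & Sontag (2020) gave a generalization bound involving the error of a single expert, and Charusaie et al. (2022) compared joint and staged training. In the two-stage setting, the agents are fixed in advance (Narasimhan et al., 2022; Mao et al., 2023). Mao et al. (2024) treated regression, and Montreuil et al. (2025) the multi-task case.

**Optimal PAC learning.** Hanneke (2016), building on Simon (2015), found the optimal realizable rate for binary classification. Rawal & Zhivotovskiy (2026), following Aden-Ali et al. (2024), showed that a majority of three classifiers attains it. Hanneke et al. (2024) and Asilis et al. (2025) reached the optimal agnostic rate for certain ranges of $\mathcal E^*$. The closest work to ours is that of Mathiasen et al. (2026), who reached it for all $\mathcal E^*$ by orienting the Boolean cube. Their rate is a special case of Theorem 4.8, although their learner, unlike ours, does not need to know $\delta$.

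Recent work also treats multiclass classification (Pabbaraju, 2026; Li et al., 2026), partial concepts (Zou, 2026) and leave-one-out prediction with bounded losses (Gao & Qian, 2026). When the correct label is unique, dimensions smaller than ours suffice. Hanneke et al. (2026) allow several correct answers, but their hypotheses describe the correct sets, these sets have bounded size, and their rates contain logarithms.

**Ideas that we borrow.** Lemma C.3 adapts the overlap bound of Rawal & Zhivotovskiy (2026) to noisy data and follows their moment argument. Making each voter correct the earlier ones goes back to Schapire (1990) and Simon (2015). Hopkins et al. (2022) learn a finite cover and then select from it. Chained penalties appear in Audibert & Bousquet (2007). Bousquet & Zhivotovskiy (2021) and Hanneke et al. (2024) turn disagreement between good predictors into a gain in risk.

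For general costs, the best earlier bounds that we know in terms of $\mathcal E^*$ and a VC-type dimension come from uniform relative deviations (Haussler, 1992; Li et al., 2001). They lose a logarithm in both terms. We remove it.

## 3. Preliminaries

**Multi-task scenario.** An *action* is a pair $(k,t)\in\mathcal A=\mathcal K\times\mathcal T$. The discrete decision $k$ lies in a finite set $\mathcal K$, and $t$ is a regression output. A *policy* is a map $\pi=(k_\pi,t_\pi):\mathcal X\to\mathcal A$.

An example is a pair $(x,c)\sim\mathcal D$, where the cost function $c:\mathcal A\to[0,1]$ belongs to a known family $\mathcal C$. This function is computed from the ground truth, the experts' answers and their consultation fees. For a class $\Pi$ of policies, write

$$\ell_\pi(x,c)=c(\pi(x)),\qquad \mathcal E(\pi)=\mathbb E\,\ell_\pi,\qquad \mathcal E^*=\inf_{\pi\in\Pi}\mathcal E(\pi).$$

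The learner receives $n$ independent examples and may output a policy outside $\Pi$. After rescaling, this covers the true deferral loss of Montreuil et al. (2025) in two forms.

- *Two-stage deferral.* The model and the $J$ experts are fixed. Then $\mathcal K=\{0,\dots,J\}$, $\mathcal T$ is a single point, and $\Pi$ is the rejector class $\mathcal R$.
- *Joint training.* Here $\mathcal K=\mathcal Y\sqcup[J]$, where $\mathcal Y$ is the set of classes, and $\mathcal T=\mathbb R^q$. A model $g$ and a rejector $r$ define the policy that plays $g(x)$ if $r(x)=0$, and $(j,0)$ if $r(x)=j\geq1$. They may share an encoder.

The letter $C$ denotes a universal constant, and $C_h$ a constant depending only on an integer $h$ introduced below. Both may change from line to line. As is customary, we assume that all maps and events considered are measurable.

**Generalization in classification.** We use four standard results. Let $\mathcal F$ be a family of sets of VC dimension at most $d$, with $d\ge1$, and let $P_m$ be the empirical measure of $m$ draws from $P$.

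1. (Sauer, 1972.) $\mathcal F$ has at most $\sum_{i\le d}\binom Ni$ traces on $N$ points. This is at most $(eN/d)^d$ when $N\ge d$.

2. (Haussler, 1995.) Let $\mu$ be a finitely supported probability measure and $\varepsilon\in(0,1]$. A subfamily with pairwise distances $\mu(G\triangle G')\ge\varepsilon$ has at most $e(d+1)(2e/\varepsilon)^d$ members.

3. (Vapnik, 1998; Cortes et al., 2019.) If $N_{2m}$ is the number of traces of $\mathcal F$ on $2m$ draws, then
$$\Pr\Big(\exists G\in\mathcal F:\ P(G)-P_m(G)>\varepsilon\sqrt{P(G)}\Big)\le4\,\mathbb E[N_{2m}]\,e^{-m\varepsilon^2/4}.\tag{1}$$

4. (Bernstein's inequality.) If $|f|\le1$, then with probability at least $1-2e^{-s}$,
$$|P_mf-Pf|\le\sqrt{2s\,P|f|/m}+s/m.\tag{2}$$
For a fixed set $G$, each of the following holds with probability at least $1-e^{-s}$:
$$P_m(G)\le2P(G)+4s/m,\qquad P(G)\le2P_m(G)+4s/m.\tag{3}$$

## 4. Optimal Multi-Task L2D: Theoretical Analysis

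### 4.1. Formulating the Costs and the Deferral Dimension

We describe a cost through a random set of acceptable actions, such as its sublevel set at a uniformly random height.

**Definition 4.1** (Admissible costs). Let $\mathcal S$ be a family of subsets of $\mathcal A$, called *acceptance sets*, that contains $B\times\mathcal T$ for every $B\subseteq\mathcal K$. Let $h\ge2$ and $\kappa\ge1$. The family $\mathcal C$ is *$(h,\kappa)$-admissible* over $\mathcal S$ if the following hold.

- **(A1)** There is a map $\operatorname{vote}:\mathcal T^h\to\mathcal T$ such that, for all $S\in\mathcal S$ and $k\in\mathcal K$, if $(k,t_i)\in S$ for all but at most one $i$, then $(k,\operatorname{vote}(t_1,\dots,t_h))\in S$.
- **(A2)** Each $c\in\mathcal C$ comes with a distribution $\omega_c$ on $\mathcal S$ such that, for all actions $a,a'$,
$$\omega_c(a\notin S)\le c(a),\qquad c(a)-c(a')\le\kappa\,\omega_c(a\notin S,\ a'\in S).$$

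Condition (A1) concerns only the regression output. No way of voting over experts or classes is assumed.

Recall that a function is quasi-convex if its sublevel sets are convex. For $\mathcal T=\mathbb R^q$, call $\xi:\mathcal A\to[0,1]$ *elementary* if, for some coordinate $i$, each $\xi(k,\cdot)$ is a quasi-convex function of that coordinate alone.

**Proposition 4.2** (Examples of admissible costs).

*(a) If $\mathcal T$ is a point, the family of all cost vectors is $(2,1)$-admissible.*

*(b) If $\mathcal T=\mathbb R^q$, any family of costs that are quasi-convex in $t$ for each $k$ is $(q+2,1)$-admissible.*

*(c) Suppose that for each $c\in\mathcal C$ there are elementary functions $\xi_1,\dots,\xi_M$ and a probability vector $w$ such that, for all $a,a'$,*
$$\sum_lw_l\,\xi_l(a)\le c(a),\qquad c(a)-c(a')\le\kappa\sum_lw_l\big(\xi_l(a)-\xi_l(a')\big)_+.$$
*Then $\mathcal C$ is $(3,\kappa)$-admissible, for every $q$.*

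*In each case $\mathcal S$ consists of the sets $B\times\mathcal T$ and the sublevel sets of the costs, or of the $\xi_l$ in (c).*

Appendix B contains the proof.

**Definition 4.3** (Deferral dimension). The *deferral dimension* $V$ of $\Pi$ is the largest $d$ for which there are pairs $(x_1,S_1),\dots,(x_d,S_d)\in\mathcal X\times\mathcal S$ such that $\big(1\{\pi(x_i)\in S_i\}\big)_{i\le d}$ takes all $2^d$ values as $\pi$ ranges over $\Pi$.

This is a VC dimension of the kind used by Haussler (1992) and Ben-David et al. (1995). The inputs $x_i$ may repeat. For example, the $J+1$ constant rejectors have $V=\lfloor\log_2(J+1)\rfloor$, whereas their Natarajan dimension is one. From now on, $\mathcal C$ is $(h,\kappa)$-admissible and $1\le V<\infty$.

### 4.2. Dominating Lists

**From costs to failures.** For each example $(x,c)$, the learner draws $S\sim\omega_c$. Let $P$ be the law of $z=(x,S)$. A policy *succeeds* at $z$ if $\pi(x)\in S$, and *fails* otherwise. Let $F_\pi$ be the set of points where it fails. By (A2), any two policies satisfy

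$$P(F_\pi)\le\mathcal E(\pi),\qquad \mathbb E(\ell_\pi-\ell_{\pi'})_+\le\kappa\,P(F_\pi\setminus F_{\pi'}).\tag{4}$$

**Combining policies.** Our substitute for a majority is itself a deferral rule.

**Definition 4.4** (Deferring vote). Given a *pilot* policy $b$ and policies $\pi_1,\dots,\pi_h$, let
$$\mathrm{DV}_b(\pi_1,\dots,\pi_h)(x)=\begin{cases}\big(k,\operatorname{vote}(t_{\pi_1}(x),\dots,t_{\pi_h}(x))\big)&\text{if }k_{\pi_1}(x)=\dots=k_{\pi_h}(x)=k,\\ b(x)&\text{otherwise.}\end{cases}$$

Two properties follow directly from (A1). At any point $z$:

- **(V1)** If $b$ succeeds and at most one $\pi_i$ fails, the deferring vote succeeds.
- **(V2)** If all $\pi_i$ succeed with the same discrete decision, the deferring vote succeeds with that decision.

**Lemma 4.5** (Dominating lists). *Fix a policy $b$ and $\alpha\in(0,1/2]$. From $h(h+1)$ blocks of $m$ examples, Algorithm 1 builds a list of at most $\alpha^{-ChV}$ policies with the following property. For each fixed $\pi^*\in\Pi$ and $s\ge1$, with probability at least $1-e^{-s}$, some $g$ in the list satisfies*
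$$P(F_g\setminus F_{\pi^*})\le C_h\left[\alpha\big(P(F_b)+P(F_{\pi^*})\big)+\frac{V\log(1/\alpha)+s}{m}\right].$$

The algorithms are stated in Appendix A, and the lemma is proved in Appendix C. An ordinary cover at accuracy $\alpha\mathcal E^*$ can have log-size of order $V\log(1/(\alpha\mathcal E^*))$, which is the source of the usual logarithm. Lemma 4.5 avoids this because $g$ is allowed to do better than $\pi^*$. Each voter then has to imitate $\pi^*$ only on the small region where the pilot or an earlier voter fails.

Applying the lemma repeatedly with a constant $\alpha$ produces the pilot.

**Lemma 4.6** (Pilot). *From at most $(h^2+h+1)m$ examples, Algorithm 2 returns a policy $b$ such that, for each fixed $\pi^*\in\Pi$ and $s\ge1$, with probability at least $1-e^{-s}$,*
$$P(F_b)\le C_h\big(P(F_{\pi^*})+(V+s)/m\big).$$

See Appendix D for the proof.

### 4.3. One-Sided Chaining

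Selecting from a single list would still cost a factor $\log(1/\alpha)$, so we use lists at all scales together. Let $\mathcal L_1,\dots,\mathcal L_L$ be fixed nonempty lists with $\log|\mathcal L_j|\le Dj$, where $D\ge1$. A *chain* is a sequence $(g_1,\dots,g_i)$ with $1\le i\le L$ and $g_j\in\mathcal L_j$. Set $\ell_{g_0}=0$ and $\gamma_j=6Dj/m$. Writing $\widehat{\mathbb E}$ for the mean over $m$ fresh examples, define

$$U(g_1,\dots,g_i)=\widehat{\mathbb E}\,\ell_{g_i}+\sum_{j=1}^i\left(2\sqrt{\gamma_j\,\widehat{\mathbb E}\,|\ell_{g_j}-\ell_{g_{j-1}}|}+4\gamma_j\right).\tag{5}$$

Let $\hat\pi$ be the last policy of a chain that minimizes $U$.

**Lemma 4.7** (One-sided chaining). *Let $\pi^*$ be a policy, $H\ge\mathcal E(\pi^*)$ and $1\le N\le L$. Suppose that for each $j\le N$, some $g_j\in\mathcal L_j$ satisfies $\mathbb E(\ell_{g_j}-\ell_{\pi^*})_+\le H2^{-j}$. Then, with probability at least $1-e^{-D}$,*
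$$\mathcal E(\hat\pi)\le\mathcal E(\pi^*)+H2^{-N}+C\left(\sqrt{\frac{HD}m}+\frac{DN^2}m\right).$$

Appendix E gives the proof. Chaining normally requires two-sided approximations. Here, a policy that nearly dominates $\pi^*$ is either close to $\pi^*$ or better than it. In the first case the chain continues. In the second it stops, and the gain in risk pays for its last link.

### 4.4. Generalization Bound

We can now state the main result.

**Theorem 4.8** (Optimal learning bound for the deferral loss). *For every $n\ge1$, every $\delta\in(0,1)$ and every distribution on $\mathcal X\times\mathcal C$, the output of Algorithm 3 satisfies, with probability at least $1-\delta$,*
$$\mathcal E(\hat\pi)\le\mathcal E^*+C_h\,\kappa\left(\sqrt{\frac{\mathcal E^*(V+\log(1/\delta))}n}+\frac{V+\log(1/\delta)}n\right).$$

The proof is in Appendix F. The learner does not know $\mathcal E^*$. It uses randomness only to draw acceptance sets, and it outputs a deterministic policy. The numbers of experts and classes enter only through $V$, and the next theorem shows that $V$ is the correct parameter.

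**Theorem 4.9** (Lower bound for every class). *Suppose that $\mathcal T$ is a point and $\mathcal C$ consists of all cost vectors, or that $\mathcal T=\mathbb R$ and $\mathcal C$ consists of all costs that are quasi-convex in $t$. Let $\tau\in[0,1]$ and $\delta\in(0,1/16]$. For every class $\Pi$, every $n\geq1$ and every learner, there is a distribution with $\mathcal E^*\le\tau$ under which, with probability greater than $\delta$,*
$$\mathcal E(\hat\pi)-\mathcal E^*\ge\frac1C\min\left\{1,\ \sqrt{\frac{\tau(V+\log(1/\delta))}n}+\frac{V+\log(1/\delta)}n\right\}.$$

Appendix G proves this by embedding the classical binary construction (Devroye et al., 1996). In both settings $h\le3$ and $\kappa=1$. Hence, for $\varepsilon$ below a universal constant, the number of examples needed to guarantee excess risk $\varepsilon$ whenever $\mathcal E^*\le\tau$ is

$$\Theta\left(\frac{(\tau+\varepsilon)\,(V+\log(1/\delta))}{\varepsilon^2}\right),\tag{6}$$

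with universal constants.

**Corollary 4.10** (Linear rejectors). *Consider two-stage deferral with $J\ge2$ experts and rejectors that maximize an affine score on $\mathbb R^p$, $p\ge4$, breaking ties toward the smallest index. The sample complexity is (6) with $V=\Theta(Jp\log J)$.*

The dimension is computed in Appendix H.

**The role of accurate agents.** In the two-stage setting, subtracting $\min_jc(j)$ from every cost leaves excess risks unchanged. Theorem 4.8 applied to the shifted costs replaces $\mathcal E^*$ under the square root by $\mathcal E^*-\mathbb E\min_jc(j)$. Costs that every agent would incur therefore do not slow learning.

**Limits of the assumptions.** Condition (A1) cannot be dropped. Take one input and one discrete decision, let $\mathcal T$ be a binary hypothesis class, and let the cost be the 0–1 loss on a labeled example. Then (A2) holds and $V$ is the VC dimension. However, every learner is now proper, and for some classes proper learners need an extra logarithm (Bousquet et al., 2020).

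## 5. Applications

We consider the two kinds of task studied experimentally by Montreuil et al. (2025), with the model and the rejector trained jointly.

Let $d$ be the VC dimension of $\Pi$ with respect to tests of two types: "$k_\pi(x)\in B$", and "a given coordinate of $t_\pi(x)$ lies in a given half-line". Splitting a shattered collection by type shows that $d$ is at most the deferral dimension of the discrete part plus the pseudo-dimensions of the regression coordinates.

Every acceptance set below has the form $\{k\in B\}\cup\{k\in B',\ t_i\in I\}$ with $I$ an interval, so it is decided by at most four tests. If $V\ge d$, Sauer's lemma gives $2^V\le(4eV/d)^d$. Hence $V\le7d$.

### 5.1. Object Detection Task

Each image contains one object, with a class $y$ and an axis-aligned box of positive area. The output $t\in\mathbb R^4$ gives the sides of a predicted box, which is empty if two opposite sides are reversed. The cost is $1-\mathrm{IoU}$ when $k=y$, where IoU is the intersection over union of the two boxes. Each wrong class and each expert has an arbitrary cost in $[0,1]$ that does not depend on $t$.

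**Proposition 5.1** (Detection costs). *These costs are $(3,8)$-admissible.*

Appendix I contains the proof. Although the cost is not separable across tasks, Theorem 4.8 applies with a universal constant and with $d$ in place of $V$.

### 5.2. EHR Task

In electronic health record (EHR) prediction, the model outputs a class, such as mortality, and $q$ real values, such as length of stay. The normalized cost is a convex combination of a classification loss, a consultation fee and $q$ regression losses. Suppose that each regression loss is a nondecreasing $[0,1]$-valued function of the absolute error, such as a truncated smooth $L_1$ loss.

Every term is then elementary, so Proposition 4.2(c) applies with $\kappa=1$. Theorem 4.8 again holds with $d$ in place of $V$. Its constant is independent of the number of tasks and of their weights.

## 6. Conclusion

We determined the sample complexity of two-stage deferral for every rejector class, and that of joint classification, scalar regression and deferral under unimodal costs. The same upper bound holds for additive multi-task costs and for single-object detection.

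The result is statistical: the learner enumerates covers and is not computationally efficient in general. The lower bound ranges over all costs of the stated type, so a particular task loss may be easier. We leave open whether the same rate holds for arbitrary Lipschitz costs, which need not admit a vote.

## Impact Statement

This work is theoretical. Its guarantees concern average cost under independent sampling and do not certify individual decisions.

## References

Aden-Ali, I., Høgsgaard, M. M., Larsen, K. G., and Zhivotovskiy, N. Majority-of-three: The simplest optimal learner? *COLT*, 2024.

Asilis, J., Høgsgaard, M. M., and Velegkas, G. On agnostic PAC learning in the small error regime. Preprint, 2025.

Audibert, J.-Y. and Bousquet, O. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 8, 2007.

Ben-David, S., Cesa-Bianchi, N., Haussler, D., and Long, P. M. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *JCSS*, 50, 1995.

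Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

Bousquet, O. and Zhivotovskiy, N. Fast classification rates without standard margin assumptions. *Information and Inference*, 10, 2021.

Charusaie, M.-A., Mozannar, H., Sontag, D., and Samadi, S. Sample efficient learning of predictors that complement humans. *ICML*, 2022.

Chow, C. On optimum recognition error and reject tradeoff. *IEEE Trans. Information Theory*, 16, 1970.

Cortes, C., DeSalvo, G., and Mohri, M. Learning with rejection. *ALT*, 2016.

Cortes, C., Greenberg, S., and Mohri, M. Relative deviation learning bounds and generalization with unbounded loss functions. *Ann. Math. Artif. Intell.*, 85, 2019.

Csikós, M., Mustafa, N. H., and Kupavskii, A. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR*, 20, 2019.

Devroye, L., Györfi, L., and Lugosi, G. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

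Gao, P. and Qian, J. A minimax optimal leave one out bound for bounded losses. arXiv:2611.31972, 2026.

Hanneke, S. The optimal sample complexity of PAC learning. *JMLR*, 17, 2016.

Hanneke, S., Larsen, K. G., and Zhivotovskiy, N. Revisiting agnostic PAC learning. *FOCS*, 2024.

Hanneke, S., Mansouri, F., Pour, A. F., Shaeiri, A., and Wang, K. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.

Haussler, D. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100, 1992.

Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 69, 1995.

Hopkins, M., Kane, D. M., Lovett, S., and Mahajan, G. Realizable learning is all you need. *COLT*, 2022.

Li, X., Han, A., Jiang, J., and Gao, J. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.

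Li, Y., Long, P. M., and Srinivasan, A. Improved bounds on the sample complexity of learning. *JCSS*, 62, 2001.

Madras, D., Pitassi, T., and Zemel, R. Predict responsibly: Improving fairness and accuracy by learning to defer. *NeurIPS*, 2018.

Mao, A., Mohri, C., Mohri, M., and Zhong, Y. Two-stage learning to defer with multiple experts. *NeurIPS*, 2023.

Mao, A., Mohri, M., and Zhong, Y. Regression with multi-expert deferral. *ICML*, 2024.

Mathiasen, M. E., Qian, J., and Zhivotovskiy, N. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

Montreuil, Y., Yeo, S. H., Carlier, A., Ng, L. X., and Ooi, W. T. A two-stage learning-to-defer approach for multi-task learning. *ICML*, 2025.

Mozannar, H. and Sontag, D. Consistent estimators for learning to defer to an expert. *ICML*, 2020.

Narasimhan, H., Jitkrittum, W., Menon, A. K., Rawat, A., and Kumar, S. Post-hoc estimators for learning to defer to an expert. *NeurIPS*, 2022.

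Pabbaraju, C. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

Rawal, D. and Zhivotovskiy, N. Majority-of-three is optimal. arXiv:2606.13614, 2026.

Sauer, N. On the density of families of sets. *J. Combin. Theory A*, 13, 1972.

Schapire, R. E. The strength of weak learnability. *Machine Learning*, 5, 1990.

Simon, H. U. An almost optimal PAC algorithm. *COLT*, 2015.

Vapnik, V. N. *Statistical Learning Theory*. Wiley, 1998.

Zou, L.-Y. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.

## A. Algorithm

For two policies, let

$$\Delta(\pi,\pi')=\{(x,S):k_\pi(x)\ne k_{\pi'}(x)\}\cup(F_\pi\triangle F_{\pi'}).$$

Outside this set, they take the same discrete decision and either both succeed or both fail.

An *$\alpha$-partition* for a finite sequence of points is a partition of $\Pi$ into at most $\alpha^{-CV}$ cells such that $\Delta(\pi,\pi')$ contains at most a fraction $\alpha$ of the points whenever $\pi,\pi'$ share a cell. Lemma C.1 shows that one exists. For an empty sequence, we use a single cell.

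To *fit* a set of policies on a block is to choose a member with the fewest failures in that block. All such choices are made by fixed rules.

**Algorithm 1: List$(b,\alpha)$.** The input includes independent blocks $\mathsf B_{i,l}$ of equal size, for $1\le i\le h$ and $0\le l\le h$.

1. Start a tree whose root is the empty sequence.
2. For $i=1,\dots,h$ and each node $(g_1,\dots,g_{i-1})$:
   - Set $W=F_b\cup F_{g_1}\cup\dots\cup F_{g_{i-1}}$.
   - Take an $\alpha$-partition for the points of $\mathsf B_{i,0}$ that lie in $W$.
   - For each cell, fit the cell separately on $\mathsf B_{i,1},\dots,\mathsf B_{i,h}$, obtaining $\pi_{i,1},\dots,\pi_{i,h}$. Add the child with $g_i=\mathrm{DV}_b(\pi_{i,1},\dots,\pi_{i,h})$.
3. Return the policies $\mathrm{DV}_b(g_1,\dots,g_h)$, one for each leaf.

**Algorithm 2: Pilot$(m)$.** Let $\alpha_0=\alpha_0(h)$ be the constant chosen in Appendix D, and let $I=\lfloor\log_2m\rfloor$.

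1. Let $b_{I+1}$ be any policy.
2. For $i=I,\dots,1$, use fresh blocks of size $m_i=\lfloor m2^{-i}\rfloor$ to build List$(b_{i+1},\alpha_0)$. Fit this list on one more block of size $m_i$, obtaining $b_i$.
3. Return $b_1$.

**Algorithm 3: Optimal Multi-Task Learning-to-Defer.** Let $m=\lfloor n/(2h^2+2h+2)\rfloor$. If $m=0$, return any policy.

1. Draw an acceptance set independently for each example.
2. Compute $b=\text{Pilot}(m)$.
3. Take $h(h+1)$ fresh blocks of size $m$. From these same blocks, build $\mathcal L_j=\text{List}(b,2^{-j})$ for $1\le j\le L=1+\lfloor\log_2(m+1)\rfloor$.
4. Set $D=C_h(V+\log(3/\delta))$, with $C_h\ge1$ large enough that $\log|\mathcal L_j|\le Dj$ always holds.
5. Minimize (5) on $m$ fresh examples, and return the last policy of the minimizing chain.

## B. Proof of Proposition 4.2

Let $u$ be uniform on $[0,1]$. For any $\xi:\mathcal A\to[0,1]$, the random set $S=\{\xi\le u\}$ satisfies

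$$\Pr(a\notin S)=\xi(a),\qquad\Pr(a\notin S,\ a'\in S)=(\xi(a)-\xi(a'))_+.$$

Taking $\xi=c$ proves (A2) in cases (a) and (b). In case (c), first draw $l$ from $w$ and take $\xi=\xi_l$.

The sets $B\times\mathcal T$ satisfy (A1) for any vote, since $h\ge2$. This settles (a).

For (b), Radon's theorem splits any $q+2$ points of $\mathbb R^q$ into two groups whose convex hulls meet. Let the vote be a common point. A convex set containing all but one of the points contains a whole group, and hence contains the vote.

For (c), use the coordinatewise median. An interval containing two of three numbers contains their median. ∎

## C. Proof of Lemma 4.5

We first establish three auxiliary lemmas.

**Lemma C.1** (Partitions). *An $\alpha$-partition exists for every finite sequence and every $\alpha\in(0,1/2]$. Moreover, $\{\Delta(\pi,\pi'):\pi,\pi'\in\Pi\}$ has VC dimension at most $CV$.*

*Proof.* Let $\mu$ be the empirical measure of the sequence. Let $\mu'$ be the law of $(x,B\times\mathcal T)$, where $x$ has its marginal under $\mu$ and $B$ is an independent uniform subset of $\mathcal K$. The set $B$ separates two distinct decisions with probability $1/2$, so

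$$\mu(k_\pi\ne k_{\pi'})=2\mu'(F_\pi\triangle F_{\pi'}).$$

With $\bar\mu=(\mu+2\mu')/3$, it follows that $\mu(\Delta(\pi,\pi'))\le3\bar\mu(F_\pi\triangle F_{\pi'})$.

The sets $F_\pi$, $\pi\in\Pi$, have VC dimension $V$. By Haussler's bound, a maximal $(\alpha/6)$-separated subfamily under $\bar\mu$ has at most $e(V+1)(12e/\alpha)^V\le\alpha^{-CV}$ members. Assigning each policy to a nearest member gives the partition.

Now suppose that the sets $\Delta(\pi,\pi')$ shatter $N$ points, and take a $(1/8)$-partition for these points. We have

$$\Delta(\pi_1,\pi_1')\,\triangle\,\Delta(\pi_2,\pi_2')\subseteq\Delta(\pi_1,\pi_2)\cup\Delta(\pi_1',\pi_2').$$

Thus $\{0,1\}^N$ is covered by at most $8^{2CV}$ Hamming balls of radius $N/4$, one for each pair of cells. By Hoeffding's inequality, each ball contains at most a fraction $e^{-N/8}$ of the cube. Hence $N=O(V)$. ∎

**Lemma C.2** (Deviations within a region). *Let $\mathcal F$ have VC dimension at most $d$, with $d\ge1$. Fix a set $W$, $\alpha\in(0,1/2]$ and $s\ge0$. With probability at least $1-e^{-s}$, every $G\in\mathcal F$ satisfies*
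$$P(G\cap W)\le2P_m(G\cap W)+\alpha P(W)+C\,\frac{d\log(1/\alpha)+s}m.$$

*Proof.* Let $\theta=\alpha/8$, and let $N$ be the number of points among $2m$ draws that fall in $W$. The sets $G\cap W$ have at most $\sum_{i\le d}\binom Ni\le\theta^{-d}(1+\theta)^N$ traces on these draws. The expectation of this bound is at most $\theta^{-d}e^{2m\theta P(W)}$.

Apply (1) with

$$\varepsilon^2=\alpha P(W)+\frac4m\big(d\log(8/\alpha)+\log4+s\big).$$

The failure probability is at most $e^{-s}$. Finally, $p\le\hat p+\varepsilon\sqrt p$ implies $p\le2\hat p+\varepsilon^2$. ∎

The case $P(F_{\pi^*})=0$ of the next lemma is due to Rawal & Zhivotovskiy (2026).

**Lemma C.3** (Independent fits rarely fail together). *Fix $\pi^*\in\Pi'\subseteq\Pi$. Let $\pi,\pi'$ be obtained by fitting $\Pi'$, with the same rule, on two independent blocks of size $m$. For $s\ge1$, with probability at least $1-e^{-s}$,*
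$$P(F_\pi\cap F_{\pi'})\le C\big(P(F_{\pi^*})+(V+s)/m\big).$$

*Proof.* Put $\lambda=P(F_{\pi^*})+V/m$. Fix $W$, $\alpha\in(0,1/2]$ and $y\ge0$. Since $P_m(F_\pi)\le P_m(F_{\pi^*})$, Lemma C.2 and (3) show that, with probability at least $1-2e^{-y}$,

$$P(F_\pi\cap W)\le\alpha P(W)+C\lambda\log(1/\alpha)+Cy/m.$$

Let $A$ be an event of positive probability determined by the first block. Conditionally on $A$, the last bound fails with probability at most $\min\{1,2e^{-y}/\Pr A\}$. The integral of this over $y\geq0$ is $1+\log(2/\Pr A)$. Therefore

$$\mathbb E\big[P(F_\pi\cap W)\mid A\big]\le\alpha P(W)+C\lambda_A\log(1/\alpha),\qquad\lambda_A=\lambda+\frac{\log(1/\Pr A)}m.$$

Let $p_A(z)=\Pr(z\in F_\pi\mid A)$. For $u\in(0,1]$, take the deterministic set $W=\{p_A\ge u\}$ and $\alpha=u/2$. The left side is then at least $uP(W)$, so $P(p_A\ge u)\le C\lambda_A\log(2/u)/u$. Consequently,

$$\int p_A^{3/2}\,dP=\frac32\int_0^1u^{1/2}P(p_A\ge u)\,du\le C\lambda_A.\tag{7}$$

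Let $N=\lceil s\rceil$. For $0\le j\le N$, define

$$p_j(z_1,\dots,z_j)=\Pr(z_1,\dots,z_j\in F_\pi),\qquad M_j=\int p_j^{\,3/2+j/(2N)}\,dP^j,$$

with $p_0=M_0=1$. When $p_{j-1}>0$, we have $p_j=p_{j-1}\,p_A(z_j)$ for $A=\{z_1,\dots,z_{j-1}\in F_\pi\}$. When $p_{j-1}=0$, we have $p_j=0$. Integrating over $z_j$ by (7), and using $p^{1/(2N)}\log(1/p)\le2N$ on $(0,1]$, we get

$$M_j\le C\int p_{j-1}^{\,3/2+j/(2N)}\left(\lambda+\frac{\log(1/p_{j-1})}m\right)dP^{j-1}\le C\left(\lambda+\frac{2N}m\right)M_{j-1}.$$

By independence and Fubini's theorem,

$$\mathbb E\big[P(F_\pi\cap F_{\pi'})^N\big]=\int p_N^2\,dP^N=M_N\le\big(C(\lambda+2N/m)\big)^N.$$

By Markov's inequality, $P(F_\pi\cap F_{\pi'})$ exceeds $eC(\lambda+2N/m)$ with probability at most $e^{-N}$. ∎

**Proof of Lemma 4.5.** The tree has depth $h$, and each node has at most $\alpha^{-CV}$ children. This gives the size bound.

Follow the path that always enters the cell containing $\pi^*$. Write $\Pi_i$ for its cell at step $i$, and $\pi_{i,l}$ and $g_i$ for the policies built there. Let

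$$W_i=F_b\cup F_{g_1}\cup\dots\cup F_{g_i},\qquad g=\mathrm{DV}_b(g_1,\dots,g_h).$$

*Step 1: the good event.* The set $W_{i-1}$ is independent of $\mathsf B_{i,0}$. The cell $\Pi_i$ is independent of $\mathsf B_{i,1},\dots,\mathsf B_{i,h}$. On $\mathsf B_{i,0}$, every $\pi\in\Pi_i$ satisfies

$$P_m\big(\Delta(\pi,\pi^*)\cap W_{i-1}\big)\le\alpha P_m(W_{i-1}).$$

Put $s'=s+3\log h$. Conditionally on the earlier blocks, apply Lemma C.2 to the sets $\Delta(\pi,\pi^*)$, whose VC dimension is bounded by Lemma C.1. Also apply (3) to $W_{i-1}$, and Lemma C.3 to each pair of fits. This involves $h(2+\binom h2)\le h^3$ events. With probability at least $1-e^{-s}$, for all $i$, all $\pi\in\Pi_i$ and all $l\neq l'$,

$$P\big(\Delta(\pi,\pi^*)\cap W_{i-1}\big)\le5\alpha P(W_{i-1})+C\,\frac{V\log(1/\alpha)+s'}m,\tag{8}$$

$$P(F_{\pi_{i,l}}\cap F_{\pi_{i,l'}})\le C\big(P(F_{\pi^*})+(V+s')/m\big).\tag{9}$$

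*Step 2: the regions stay small.* By (V1),

$$F_{g_i}\subseteq F_b\cup\bigcup_{l<l'}(F_{\pi_{i,l}}\cap F_{\pi_{i,l'}}).$$

Hence (9) gives $P(W_i)\le P(F_b)+C_h\big(P(F_{\pi^*})+(V+s)/m\big)$ for every $i$. Define

$$Z=\bigcup_{i,l=1}^h\big(\Delta(\pi_{i,l},\pi^*)\cap W_{i-1}\big).$$

By (8), $P(Z)$ is at most the bound claimed in the lemma. It remains to show that $F_g\setminus F_{\pi^*}\subseteq Z$.

*Step 3: domination.* Take $z=(x,S)\notin Z$ at which $\pi^*$ succeeds. If $z\in W_{i-1}$, then every $\pi_{i,l}$ succeeds at $z$ with decision $k_{\pi^*}(x)$. By (V2), so does $g_i$.

Suppose that $b$ fails at $z$. Then $z$ lies in every $W_{i-1}$, so all the $g_i$ succeed with the same decision. By (V2), $g$ succeeds.

Suppose instead that $b$ succeeds at $z$. If some $g_i$ fails, then $z$ lies in $W_i,\dots,W_{h-1}$, so every later $g_{i'}$ succeeds. Thus at most one of $g_1,\dots,g_h$ fails. By (V1), $g$ succeeds. ∎

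## D. Proof of Lemma 4.6

Since $\sum_im_i\le m$, the number of examples is as stated. Also $m_i\ge m2^{-i-1}$ for $i\le I$.

Condition on $b_{i+1}$ and put $s_i=s+i+1$. Lemma 4.5 holds for the list $\mathcal L$ of round $i$ with probability at least $1-e^{-s_i}$. By (3) and a union bound, with probability at least $1-2e^{-s_i}$,

$$P(F_{b_i})\le4\min_{g\in\mathcal L}P(F_g)+C\,\frac{\log|\mathcal L|+s_i}{m_i}.$$

We have $P(F_g)\le P(F_{\pi^*})+P(F_g\setminus F_{\pi^*})$ and $\log|\mathcal L|\le ChV\log(1/\alpha_0)$. The two events therefore give

$$P(F_{b_i})\le C_h\,\alpha_0P(F_{b_{i+1}})+C_h\left(P(F_{\pi^*})+2^i\,\frac{V\log(1/\alpha_0)+s+i}m\right),$$

where $C_h$ does not depend on $\alpha_0$. Choose $\alpha_0\le1/2$ with $C_h\alpha_0\le1/4$.

The total failure probability is at most $\sum_{i\geq1}3e^{-s_i}\le e^{-s}$. Unrolling the recursion yields

$$P(F_{b_1})\le4^{-I}+C_h\sum_{i\ge1}4^{1-i}\left(P(F_{\pi^*})+2^i\,\frac{V+s+i}m\right).$$

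The series is at most $C\big(P(F_{\pi^*})+(V+s)/m\big)$, and $4^{-I}\le2/m$. ∎

## E. Proof of Lemma 4.7

*Step 1: confidence bounds.* At level $j$ there are at most $e^{2Dj}$ increments $f=\ell_{g_j}-\ell_{g_{j-1}}$. Apply (2) to each $f$ and each $|f|$, with $s=6Dj$. The total failure probability is at most $\sum_{j\geq1}4e^{-4Dj}\le e^{-D}$. We work on the complementary event.

Write $d_j=\mathbb E|f|$ and $\hat d_j=\widehat{\mathbb E}|f|$. Then

$$|\hat d_j-d_j|\le\sqrt{2\gamma_jd_j}+\gamma_j\le d_j/2+2\gamma_j.$$

Hence $d_j\le2\hat d_j+4\gamma_j$ and $\hat d_j\le\frac32d_j+2\gamma_j$. In particular,

$$|\widehat{\mathbb E}f-\mathbb Ef|\le\sqrt{2\gamma_jd_j}+\gamma_j\le2\sqrt{\gamma_j\hat d_j}+4\gamma_j.$$

Summing over the increments of any chain gives

$$\mathcal E(g_i)\le U(g_1,\dots,g_i)\le\mathcal E(g_i)+C\sum_{j\le i}\big(\sqrt{\gamma_jd_j}+\gamma_j\big).\tag{10}$$

It is therefore enough to exhibit one chain for which the right side is small.

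*Step 2: where to stop.* Let $g_1,\dots,g_N$ be the policies in the hypothesis. Let $i$ be the first index in $\{1,\dots,N\}$ with $\mathcal E(g_i)\le\mathcal E(\pi^*)$, or $i=N$ if there is none. Put $\Gamma=(\mathcal E(\pi^*)-\mathcal E(g_i))_+$. In either case,

$$\mathcal E(g_i)\le\mathcal E(\pi^*)-\Gamma+H2^{-N}.$$

Every policy $g$ satisfies the identity

$$\mathbb E|\ell_g-\ell_{\pi^*}|=2\,\mathbb E(\ell_g-\ell_{\pi^*})_++\mathcal E(\pi^*)-\mathcal E(g).$$

Thus $\mathbb E|\ell_{g_j}-\ell_{\pi^*}|\le2H2^{-j}+\Gamma\,1\{j=i\}$ for $1\le j\le i$. This also holds for $j=0$, because $\mathcal E(\pi^*)\le H$. By the triangle inequality,

$$d_j\le6H2^{-j}+\Gamma\,1\{j=i\}.$$

*Step 3: conclusion.* Since $\sum_j\sqrt{j2^{-j}}<\infty$, inequality (10) gives

$$\mathcal E(\hat\pi)\le\mathcal E(\pi^*)+H2^{-N}+C\sqrt{\frac{HD}m}+\frac{CDN^2}m+\Big(C\sqrt{\gamma_i\Gamma}-\Gamma\Big).$$

The last bracket is at most $C^2\gamma_i/4=O(DN/m)$. ∎

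## F. Proof of Theorem 4.8

If $m=0$, the bound is trivial for $C_h$ large enough. Otherwise $m\ge n/C_h$. Fix $\pi^*\in\Pi$ with $\mathcal E(\pi^*)\le\mathcal E^*+1/n$, and set

$$s=\log\frac3\delta,\qquad u=V+s,\qquad\Lambda=\mathcal E(\pi^*)+\frac um,\qquad\rho=\sqrt{\frac{m\Lambda}u},\qquad N=1+\lfloor\log_2\rho\rfloor.$$

Then $1\le\rho^2\le m+1$, so $1\le N\le L$. Also $\rho<2^N\le2\rho$, and

$$\frac\Lambda\rho=\frac{\rho u}m=\sqrt{\frac{\Lambda u}m}.\tag{11}$$

By Lemma 4.6 and (4), $P(F_b)\le C_h\Lambda$ with probability at least $1-\delta/3$. Condition on such a pilot.

Apply Lemma 4.5 to each $\mathcal L_j$ with confidence parameter $s+j$. With probability at least $1-\delta/3$, every $\mathcal L_j$ contains a policy $g_j$ such that

$$P(F_{g_j}\setminus F_{\pi^*})\le C_h\big(2^{-j}\Lambda+ju/m\big).$$

For $j\le N$ we have $j\le2^j\le2\rho$, so $ju/m\le2\Lambda/\rho\le4\Lambda2^{-j}$. By (4),

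$$\mathbb E(\ell_{g_j}-\ell_{\pi^*})_+\le H2^{-j}\quad\text{for all }j\le N,\qquad\text{where }H=C_h\kappa\Lambda\ge\mathcal E(\pi^*).$$

The last block is independent of the lists, so Lemma 4.7 applies. Its failure probability is $e^{-D}\le\delta/3$.

Use (11), $D=C_hu$ and $N^2\le2^{N+1}\le4\rho$. Each of $H2^{-N}$, $\sqrt{HD/m}$ and $DN^2/m$ is then at most $C_h\kappa\sqrt{\Lambda u/m}$. Finally,

$$\sqrt{\frac{\Lambda u}m}\le\sqrt{\frac{\mathcal E^*u}m}+\frac{2u}m,\qquad u\le C\big(V+\log(1/\delta)\big).$$

This proves the theorem. ∎

## G. Proof of Theorem 4.9

*Step 1: a suitable shattered sequence.* We claim that there is a shattered sequence $(x_i,S_i)_{i\le d_0}$ with $d_0\ge V/5$ such that the indicators of each $S_i$ and of its complement belong to $\mathcal C$. If $\mathcal T$ is a point, this holds with $d_0=V$.

If $\mathcal T=\mathbb R$, call $S$ *upward* when each section $\{t:(k,t)\in S\}$ is closed upward. The indicators of an upward set and of its complement are both quasi-convex in $t$. Let $d_0\le V$ be the dimension defined with upward sets only. Every set in $\mathcal S$ has interval sections, so it is a difference of two upward sets. Hence $d_0\geq1$, and Sauer's lemma gives $2^V\le(2eV/d_0)^{d_0}$. This implies $V\le5d_0$.

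*Step 2: the distributions.* Fix $1\le d\le d_0$ and $\theta\in(0,1/2]$. Put $w=\max\{\tau,\theta\}$ and $\gamma=\sqrt{\theta/w}$. For $\sigma\in\{0,1\}^d$, define $\mathcal D_\sigma$ as follows.

- With probability $1-w$, the input is $x_1$ and the cost is identically zero.
- Otherwise, draw $i$ uniformly from $[d]$, and draw a bit $y$ that equals $\sigma_i$ with probability $(1+\gamma)/2$. The input is $x_i$. An action $a$ costs $1$ if $1\{a\in S_i\}\ne y$, and $0$ otherwise.

Revealing $(i,y)$ to the learner can only help it.

Let $\operatorname{err}(\pi)$ be the fraction of indices $i\le d$ with $1\{\pi(x_i)\in S_i\}\ne\sigma_i$. Every policy, inside or outside $\Pi$, has risk

$$w(1-\gamma)/2+w\gamma\operatorname{err}(\pi).$$

By shattering, $\mathcal E^*=w(1-\gamma)/2$. This is at most $\tau$, because either $w=\tau$ or $\gamma=1$. The excess risk of $\pi$ is $\max\{\sqrt{\tau\theta},\theta\}\operatorname{err}(\pi)$.

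*Step 3: testing.* If $\sigma$ and $\sigma'$ differ in one bit, the Hellinger affinity between single observations is

$$1-\frac wd\big(1-\sqrt{1-\gamma^2}\big)\ge1-\frac\theta d.$$

Affinity is multiplicative over independent draws, and any two distributions satisfy $\sum\min(p,p')\ge\frac12\big(\sum\sqrt{pp'}\big)^2$. For uniform $\sigma$, every learner therefore has

$$\mathbb E\operatorname{err}(\hat\pi)\ge\tfrac14(1-\theta/d)^{2n}.$$

We use two choices of parameters.

- Take $d=d_0$ and $\theta=\min\{1/2,\,d_0/(4n)\}$. Then $\mathbb E\operatorname{err}(\hat\pi)\ge1/8$. For some $\sigma$, we thus have $\operatorname{err}(\hat\pi)\ge1/16$ with probability at least $1/15>\delta$.
- Take $d=1$ and $\theta=\min\{1/2,\,\log(1/\delta)/(8n)\}$. Since $1-\theta>e^{-2\theta}$, for some $\sigma$ we have $\operatorname{err}(\hat\pi)=1$ with probability greater than $\sqrt\delta/4\ge\delta$.

The larger of the two values of $\theta$ is at least $C^{-1}\min\{1,(V+\log(1/\delta))/n\}$, and that choice proves the theorem. ∎

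## H. Proof of Corollary 4.10

The region assigned to agent $0$ can be any intersection of $J$ closed halfspaces. For $p\ge4$, these intersections have VC dimension $\Omega(Jp\log J)$ (Csikós et al., 2019). Taking every $S_i=\{0\}$ gives $V=\Omega(Jp\log J)$.

Conversely, the decisions at $V$ inputs are determined by at most $VJ^2$ comparisons of scores. Each comparison is a homogeneous linear inequality in $M=(J+1)(p+1)$ parameters, and such tests have VC dimension at most $M$. If $V\ge M$, Sauer's lemma gives $2^V\le(eVJ^2/M)^M$. Hence $V=O(M\log J)$. ∎

## I. Proof of Proposition 5.1

Translate and rescale the axes so that the true box is $[0,1]^2$. This preserves IoU. Write the predicted box as $[l_1,r_1]\times[l_2,r_2]$. For $j=1,2$, define the undershoots and overshoots

$$u_j=\min\{1,(l_j)_+\},\quad u_j'=\min\{1,(1-r_j)_+\},\quad o_j=(-l_j)_+,\quad o_j'=(r_j-1)_+.$$

Let $I_j=(1-u_j-u_j')_+$ and $O_j=o_j+o_j'$. The intersection has side lengths $I_1$ and $I_2$. When both are positive, the predicted box has side lengths $I_j+O_j$. In all cases,

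$$\mathrm{IoU}=\frac{I_1I_2}Q,\qquad Q=1+I_1O_2+I_2O_1+O_1O_2.$$

Let $\xi_1,\dots,\xi_4$ be the undershoots, and let $\xi_5,\dots,\xi_8$ be the values $o/(1+o)$ of the overshoots. Each is a monotone function of one coordinate of $t$. The displayed formula defines $1-\mathrm{IoU}$ as a function $\Phi$ of $\xi\in[0,1]^4\times[0,1)^4$.

We claim that $\Phi$ is nondecreasing and $1$-Lipschitz in each argument. For the undershoots, this follows from

$$\frac{\partial\,\mathrm{IoU}}{\partial I_1}=\frac{I_2(Q-I_1O_2)}{Q^2}\in[0,1].$$

For the overshoots, comparing terms gives $Q\ge I_2(1+O_1)$ and $Q\ge I_1(I_2+O_2)(1+O_1)$. Hence, for $o\in\{o_1,o_1'\}$,

$$0\le-\frac{\partial\,\mathrm{IoU}}{\partial O_1}=\frac{I_1I_2(I_2+O_2)}{Q^2}\le\frac1{(1+O_1)^2}\le\frac1{(1+o)^2}.$$

The last expression is the derivative of $o/(1+o)$. The second axis is symmetric, which proves the claim. It follows that

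$$\Phi(\xi)-\Phi(\xi')\le\sum_{l=1}^8(\xi_l-\xi_l')_+.$$

When only one argument is nonzero, $\Phi$ equals that argument. By monotonicity, $\Phi(\xi)\ge\max_l\xi_l\ge\frac18\sum_l\xi_l$.

This defines the $\xi_l$ on actions with $k=y$. For any other decision $k$, set $\xi_1$ equal to its cost and the remaining $\xi_l$ equal to zero. Then every $\xi_l$ is elementary, and $c=\Phi(\xi_1,\dots,\xi_8)$ on all of $\mathcal A$. Proposition 4.2(c) applies with $w_l=1/8$ and $\kappa=8$. ∎
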